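# A short convergence proof for Runge-Kutta methods in unconstrained optimal control

Claude

*Autonomous unpublished manuscript*

**Summary.** A short proof is given of Hager's convergence theorem for Runge-Kutta discretizations of control problems without control constraints. Under smoothness and coercivity hypotheses, a scheme with positive weights and of order $\kappa$ for optimal control has, on every fine mesh, a strict local minimizer whose state, costate and recovered control are accurate to $O(h^\kappa)$ at the grid points. The proof treats the scheme as a small perturbation of the integration operator. It also uses a sum of squares hidden in the third-order conditions, which makes tree expansions unnecessary.

*Mathematics Subject Classification:* 49M25, 65L06

## 1. Introduction

We give a short proof of the convergence theorem of Hager [12, Thm. 2.1]. The theorem concerns smooth, coercive control problems without control constraints, discretized by a Runge-Kutta scheme with positive weights $b_i$. It states that if the coefficients satisfy the conditions of order $\kappa$ for optimal control, then for small $h$ the discrete problem has a strict local minimizer that converges with order $\kappa$.

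The original proof expands the state-costate scheme over trees and verifies 26 identities at order four alone. It then applies an abstract theorem on generalized equations [8] and three lemmas from [9], which supply a derivative estimate, the stability of the linearized discrete system, and local optimality. Two observations replace these steps.

First, when the weights are positive, the conditions through order three say that a certain sum of squares is zero. This forces Butcher's simplifying assumption $\sum_i b_ia_{ij}=b_j(1-c_j)$, so the state and costate schemes have the same nodes. The local error then follows by inserting the exact solution at these nodes. Only two of the eight fourth-order conditions are used.

Second, when the stage values are written as step functions, the discrete problem is the continuous problem with the operator $v\mapsto\int_0^t v$ changed by $O(h)$ in norm. Existence follows from the implicit function theorem, with the operator as the parameter, and coercivity is inherited by continuity. No stability estimate for difference equations is needed. Beyond calculus and linear differential equations, we use only the implicit function theorem, the Fredholm alternative, and the second-order sufficient condition in finite dimensions.

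The transformed adjoint system is due to Hager [11], [12], and we rederive what we need of it. Later work recognized it as a symplectic partitioned method and organized the order conditions accordingly; see Bonnans and Laurent-Varin [5], Murua [14] for the related tree theory, and the survey [15]. For the connection with shooting, see [4]. That the simplifying assumption is *sufficient* for the additional conditions of orders three and four was shown in [12, Prop. 6.1] and by Flaig [10, Thm. 3.2], whose preprint leaves necessity open. Its role in the accuracy of the stage controls is studied in [17]. We have not found its necessity in the literature, although sums of squares are a familiar device for schemes with positive weights (see [13]).

The other ingredients also have precedents. Stage defects are used in the manner of [6] and [1]. Butcher [7] treats Runge-Kutta schemes and exact integration as operators of the same kind, and Schwartz and Polak [16] represent stage controls by step functions. The perturbation argument is of the type used for integral equations of the second kind [2].

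Section 2 states the theorem. Section 3 eliminates the control, Section 4 estimates the local error, and Section 5 completes the proof. Section 6 records a consequence for the choice of a scheme. Control constraints, the subject of [12, Sect. 7], are not considered.

## 2. The control problem and the main theorem

The problem is

$$\text{minimize } C(x(1))\quad\text{subject to}\quad x'=f(x,u)\ \text{ a.e. on }[0,1],\quad x(0)=x^0, \tag{1}$$

over $x\in W^{1,\infty}(\mathbf R^n)$ and $u\in L^\infty(\mathbf R^m)$. All vectors are columns, $B_r(x)$ is a closed ball, $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product, and $\int v$ means $\int_0^1v(t)\,dt$. A function is $C^{r,1}$ if its derivatives through order $r$ are Lipschitz continuous. The generic constant $c$ and the constants in $O(\cdot)$ are independent of time and of the mesh. The two hypotheses are those of [12].

**Smoothness.** *For an integer $\kappa\ge2$, problem (1) has a local solution $(x^*,u^*)\in W^{\kappa,\infty}\times W^{\kappa-1,\infty}$. For some $\rho>0$, the function $f$ is $C^{\kappa,1}$ on an open set containing all the balls $B_\rho(x^*(t),u^*(t))$, and $C$ is $C^{\kappa,1}$ on $B_\rho(x^*(1))$.*

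Let $H(x,\psi,u)=\psi^{\mathsf T}f(x,u)$. The minimum principle provides a costate $\psi^*$ such that $(x^*,\psi^*,u^*)$ satisfies

$$\psi'=-\nabla_xH,\qquad \psi(1)=\nabla C(x(1)),\qquad \nabla_uH=0. \tag{2}$$

Along this solution, put

$$A=\nabla_xf,\quad B=\nabla_uf,\quad Q=\nabla_{xx}H,\quad S=\nabla_{xu}H,\quad R=\nabla_{uu}H,\quad V=\nabla^2C(x^*(1)),$$

and define

$$2\mathcal B(x,u)=x(1)^{\mathsf T}Vx(1)+\langle x,Qx\rangle+2\langle x,Su\rangle+\langle u,Ru\rangle .$$

**Coercivity.** *For some $\alpha>0$, we have $\mathcal B(x,u)\ge\alpha\|u\|_{L^2}^2$ whenever $u\in L^2$, $x'=Ax+Bu$ and $x(0)=0$.*

Let $h=1/N$ and $t_k=kh$. Stage indices $i,j$ run from $1$ to $s$, and a summation sign with no index sums over all the stage indices that follow it. The discrete problem is

$$\begin{aligned}\text{minimize }\ &C(x_N)\\ \text{subject to }\ &x_{k+1}=x_k+h\sum_i b_if(y_{ki},u_{ki}),\qquad x_0=x^0,\\ &y_{ki}=x_k+h\sum_j a_{ij}f(y_{kj},u_{kj}),\qquad 0\le k<N.\end{aligned} \tag{3}$$

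For small $h$ and data near $(x^*(t_k),u^*(t_k))$, the implicit function theorem determines the stages near $x_k$ as smooth functions $y_i(x_k,u_k)$, where $u_k=(u_{k1},\dots,u_{ks})$. These are the stages meant in (3). With $H^h(x,\psi,u)=\sum b_iH(y_i(x,u),\psi,u_i)$, the discrete counterpart of (2) is

$$\psi_k=\psi_{k+1}+h\nabla_xH^h(x_k,\psi_{k+1},u_k),\quad \psi_N=\nabla C(x_N),\quad \nabla_{u_i}H^h(x_k,\psi_{k+1},u_k)=0. \tag{4}$$

The scheme has *order $\kappa$ for optimal control* if it satisfies rows $1$ through $\kappa$ of Table 1. Thus $\kappa\le4$; higher orders are covered in Remark 4.3.

**Table 1.** The order conditions of [12], where $c_i=\sum_ja_{ij}$ and $d_j=\sum_ib_ia_{ij}$

| Order | Classical conditions | Additional conditions |
|---|---|---|
| 1 | $\sum b_i=1$ | |
| 2 | $\sum d_i=\frac12$ | |
| 3 | $\sum c_id_i=\frac16$, $\ \sum b_ic_i^2=\frac13$ | $\sum d_i^2/b_i=\frac13$ |
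| 4 | $\sum b_ic_i^3=\frac14$, $\ \sum b_ic_ia_{ij}c_j=\frac18$, $\ \sum d_ic_i^2=\frac1{12}$, $\ \sum d_ia_{ij}c_j=\frac1{24}$ | $\sum c_id_i^2/b_i=\frac1{12}$, $\ \sum d_i^3/b_i^2=\frac14$, $\ \sum b_ic_ia_{ij}d_j/b_j=\frac5{24}$, $\ \sum d_ia_{ij}d_j/b_j=\frac18$ |

**Theorem 2.1.** *Assume Smoothness and Coercivity, and let the scheme have positive weights $b_i$ and order $\kappa$ for optimal control. For every sufficiently small $h$, problem (3) has a strict local minimizer $(x^h,u^h)$, with a costate $\psi^h$ satisfying (4), such that*

$$\max_{0\le k\le N}\Big(|x_k^h-x^*(t_k)|+|\psi_k^h-\psi^*(t_k)|+|u(x_k^h,\psi_k^h)-u^*(t_k)|\Big)\le ch^\kappa. \tag{5}$$

*Here $u(x_k^h,\psi_k^h)$ is the local minimizer of $H(x_k^h,\psi_k^h,\cdot)$ near $u^*(t_k)$.*

*Remark 2.2.* The bound in [12] is $ch^{\kappa-1}(h+\tau)$, where $\tau\ge0$ is the averaged modulus of smoothness of the $(\kappa-1)$-st derivative of $u^*$. It follows at once from (5).

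The hypotheses of the theorem are in force throughout Sections 3–5, and $h$ is taken small.

## 3. The transformed system

Write $z=(x,\psi)$ and $z^*=(x^*,\psi^*)$. We first solve the equation $\nabla_uH=0$ for the control.

**Lemma 3.1.** *There are $\beta,\sigma>0$ such that, for $t\in[0,1]$ and $z\in B_\beta(z^*(t))$, the function $H(z,\cdot)$ has a unique minimizer $u_t(z)$ over $B_\sigma(u^*(t))$. This point lies in $B_{\sigma/2}(u^*(t))$, and it is the only zero of $\nabla_uH(z,\cdot)$ in $B_\sigma(u^*(t))$. The map $u_t$ is $C^{\kappa-1,1}$, uniformly in $t$.*

*Proof.* In Coercivity, take $u$ equal to a constant $\xi$ on $[t,t+\epsilon]$ and zero elsewhere. Then $x=O(\epsilon)$, so $2\mathcal B=\epsilon\,\xi^{\mathsf T}R(t)\xi+o(\epsilon)$. Hence $R\ge2\alpha I$ on $[0,1]$.

Choose $\sigma$ so that $\nabla_{uu}H\ge\alpha I$ on $B_\sigma(z^*(t))\times B_\sigma(u^*(t))$ for every $t$. By strong convexity, the minimizer is unique, no other point of the ball is critical, and

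$$\alpha|u_t(z)-u^*(t)|\le|\nabla_uH(z,u^*(t))|\le c|z-z^*(t)|.$$

For small $\beta$, the minimizer is therefore in $B_{\sigma/2}(u^*(t))$ and is a zero of $\nabla_uH$. Since $\nabla_uH$ is $C^{\kappa-1,1}$, the implicit function theorem gives the regularity. □

By uniqueness, $u_t=u_{t'}$ on their common domain when $|u^*(t)-u^*(t')|\le\sigma/2$. Thus $t$ only selects a branch, and a single branch serves on each mesh interval. We drop the subscript and define

$$f(z)=f(x,u(z)),\qquad \phi(z)=-\nabla_xH(z,u(z)),\qquad g=(f,\phi).$$

Then $g$ is $C^{\kappa-1,1}$, $u^*=u(z^*)$, and $z^*$ solves $z'=g(z)$.

Define $\bar a_{ij}$ and the $2n\times2n$ matrices $M_{ij}$ by

$$b_i\bar a_{ij}+b_ja_{ji}=b_ib_j,\qquad M_{ij}=\operatorname{diag}(a_{ij}I,\ \bar a_{ij}I). \tag{6}$$

The transformed system, in the unknowns $z_k=(x_k,\psi_k)$ and $Z_{ki}=(y_{ki},\chi_{ki})$, is

$$z_{k+1}=z_k+h\sum_ib_i\,g(Z_{ki}),\qquad Z_{ki}=z_k+h\sum_jM_{ij}\,g(Z_{kj}), \tag{7}$$

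with $x_0=x^0$ and $\psi_N=\nabla C(x_N)$. Given the first equation of (7), the equation for $\chi_{ki}$ is equivalent by (6) to

$$\chi_{ki}=\psi_{k+1}-h\sum_j\frac{b_ja_{ji}}{b_i}\,\phi(Z_{kj}). \tag{8}$$

We call a solution of (7) and its boundary conditions *nearby* if $z_k$ and $Z_{ki}$ are $z^*(t_k)+O(h)$.

**Lemma 3.2.** *A nearby solution, together with the controls $u_{ki}=u(Z_{ki})$, is feasible in (3) and satisfies (4).*

*Proof.* Feasibility is the state part of (7). Fix $k$ and omit it from the stage variables. Let $v_i=f(y_i,u_i)$, and let $A_i,B_i$ be the Jacobians of $f$ at $(y_i,u_i)$. When $x=x_k$ and the $u_i$ are varied independently,

$$dv_i=A_i\,dy_i+B_i\,du_i,\qquad dy_j-dx=h\sum_ia_{ji}\,dv_i.$$

Equation (8) reads $b_i\psi_{k+1}=b_i\chi_i-h\sum_jb_ja_{ji}A_j^{\mathsf T}\chi_j$. Therefore

$$dH^h=\sum b_i\psi_{k+1}^{\mathsf T}dv_i=\sum b_i\chi_i^{\mathsf T}dv_i-\sum b_j\chi_j^{\mathsf T}A_j(dy_j-dx)=\sum b_i\chi_i^{\mathsf T}(A_i\,dx+B_i\,du_i).$$

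So $\nabla_xH^h=-\sum b_i\phi(Z_i)$ and $\nabla_{u_i}H^h=b_i\nabla_uH(Z_i,u_i)=0$. With (7), this is (4). □

## 4. Local error

The next lemma contains all the algebra needed for orders three and four.

**Lemma 4.1.** *If the weights are positive and the scheme has order $\kappa\in\{3,4\}$ for optimal control, then $d_i=b_i(1-c_i)$ for each $i$, and*

$$\sum b_ic_i^q=\frac1{q+1}\quad(0\le q<\kappa),\qquad \sum_jM_{ij}=c_iI,\qquad \sum_ib_iM_{ij}=b_j(1-c_j)I. \tag{9}$$

*If $\kappa=4$, then also $\sum b_ic_iM_{ij}c_j=\frac18I$.*

*Proof.* Since $\sum b_ic_i=\sum d_i$, the first relation in (9) is in Table 1. The first three rows of the table give

$$\sum\frac{\big(d_i-b_i(1-c_i)\big)^2}{b_i}=\sum\frac{d_i^2}{b_i}-2\sum d_i(1-c_i)+\sum b_i(1-c_i)^2=\frac13-\frac23+\frac13=0. \tag{10}$$

Every term on the left is nonnegative, so $d_i=b_i(1-c_i)$. All the claims now hold for the block $a_{ij}$.

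For the block $\bar a_{ij}$, sum the first identity in (6) over $j$, then over $i$, and then over both indices with the factor $c_ic_j$. This gives

$$\sum_j\bar a_{ij}=1-\frac{d_i}{b_i}=c_i,\qquad \sum_ib_i\bar a_{ij}=b_j(1-c_j),\qquad \sum b_ic_i\bar a_{ij}c_j=\frac14-\sum b_ic_ia_{ij}c_j .$$

The last quantity is $\frac18$ when $\kappa=4$. □

**Lemma 4.2.** *Given a nearby solution and an index $k<N$, let $z(t)$ solve $z'=g(z)$ with $z(0)=z_k$. Then $z_{k+1}-z(h)=O(h^{\kappa+1})$.*

*Proof.* The function $z$ is defined and $C^{\kappa,1}$ on a neighborhood of $0$ independent of $h$, so the nodes $c_i$ need not lie in $[0,1]$. Write $Z_i=Z_{ki}$.

Let $\kappa=2$. By (6) and Table 1, $\sum b_iM_{ij}=\frac12I$. With $g$ and $g'$ evaluated at $z_k$, we have $g(Z_i)=g+hg'\sum_jM_{ij}g+O(h^2)$. Hence

$$z_{k+1}=z_k+hg+\tfrac12h^2g'g+O(h^3)=z(h)+O(h^3).$$

Now let $\kappa\in\{3,4\}$. Put $E_i=Z_i-z(c_ih)$ and $\Delta_i=g(Z_i)-g(z(c_ih))$. Then

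$$E_i=h\sum_jM_{ij}\Delta_j-\delta_i,\qquad\text{where}\quad \delta_i=z(c_ih)-z(0)-h\sum_jM_{ij}z'(c_jh). \tag{11}$$

Taylor's theorem gives

$$\delta_i=\sum_{q=1}^{\kappa-1}\frac{h^q}{q!}\Big(c_i^qI-q\sum_jM_{ij}c_j^{q-1}\Big)z^{(q)}(0)+O(h^\kappa).$$

By Lemma 4.1, the matrix in parentheses vanishes for $q=1$. Its sum against $b_i$ is $\big(\frac1{q+1}-q(\frac1q-\frac1{q+1})\big)I=0$ for every $q<\kappa$. When $\kappa=4$ and $q=2$, its sum against $b_ic_i$ is $(\frac14-\frac28)I=0$. Consequently

$$\delta_i=O(h^2),\qquad \sum b_i\delta_i=O(h^\kappa),\qquad \sum b_ic_i\delta_i=O(h^{\kappa-1}). \tag{12}$$

Since $|\Delta_i|\le c|E_i|$, equations (11) and (12) show that $E_i$ and $\Delta_i$ are $O(h^2)$. If $G$ and $\dot G$ are the value and the derivative of $g'(z(t))$ at $t=0$, it follows that

$$\Delta_i=(G+c_ih\dot G)E_i+O(h^4). \tag{13}$$

Let $e_0=\sum b_iE_i$ and $e_1=\sum b_ic_iE_i$. From (11) and (12), $e_1=O(h^{\kappa-1})$. Using (9) and (13) as well,

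$$e_0=h\sum b_j(1-c_j)\Delta_j+O(h^\kappa)=hG(e_0-e_1)+O(h^\kappa),$$

so $e_0=O(h^\kappa)$. Finally, the quadrature rule $(b_i,c_i)$ is exact in degrees below $\kappa$, so $z(h)=z(0)+h\sum b_iz'(c_ih)+O(h^{\kappa+1})$. Subtracting this from (7) and using (13), we obtain

$$z_{k+1}-z(h)=h\sum b_i\Delta_i+O(h^{\kappa+1})=hGe_0+h^2\dot Ge_1+O(h^{\kappa+1})=O(h^{\kappa+1}).\qquad\square$$

*Remark 4.3.* For $\kappa\ge5$, define order $\kappa$ as in [12, Sect. 4]: the expansions of one step of (7) and of the exact solution agree through $h^\kappa$. Lemma 4.2 remains true. Indeed, by the implicit function theorem the stages are $C^{\kappa-1,1}$ functions of the step size, with uniform bounds. The functions $\sum b_ig(Z_i(h))$ and $\int_0^1g(z(\theta h))\,d\theta$ are then $C^{\kappa-1,1}$ in $h$ and have the same Taylor polynomial of degree $\kappa-1$, so they differ by $O(h^\kappa)$. The next section uses the order only through Lemma 4.2 and $\sum b_i=1$. Hence Theorem 2.1 holds for these orders too.

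## 5. Global error and optimality

Divide $[t_k,t_{k+1})$ into consecutive intervals $J_{k1},\dots,J_{ks}$ of lengths $hb_1,\dots,hb_s$. This is possible because the weights are positive and sum to one. We identify an array $(v_{ki})$ with the *step function* equal to $v_{ki}$ on $J_{ki}$. For integrable $v$ and $t\in J_{ki}$, define

$$\begin{aligned}(Kv)(t)&=\int_0^tv, &\qquad (K_hv)(t)&=\int_0^{t_k}v+\sum_j\frac{a_{ij}}{b_j}\int_{J_{kj}}v,\\ (K^*v)(t)&=\int_t^1v, &\qquad (K_h^*v)(t)&=\int_{t_{k+1}}^1v+\sum_j\frac{a_{ji}}{b_i}\int_{J_{kj}}v.\end{aligned}$$

The starred operators are the $L^2$ adjoints of the unstarred ones. On $[t_k,t_{k+1})$, both $(K_h-K)v$ and $(K_h^*-K^*)v$ are bounded by $c\int_{t_k}^{t_{k+1}}|v|$. Hence

$$\|K_h-K\|+\|K_h^*-K^*\|\le ch \tag{14}$$

in the operator norms of both $L^2$ and $L^\infty$.

For $z=(x,\psi)$ near $z^*$ in $L^\infty$, and bounded operators $P_1,P_2$ on $L^\infty$, let

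$$\mathcal T(z;P_1,P_2)=\begin{pmatrix}x-x^0-P_1f(z)\\[2pt] \psi-\nabla C\big(x^0+\int f(z)\big)+P_2\phi(z)\end{pmatrix}\in L^\infty .$$

Since $g$ and $\nabla C$ are $C^{1,1}$, the map $\mathcal T$ is continuously differentiable in $(z,P_1,P_2)$. By (1) and (2), $\mathcal T(z^*;K,K^*)=0$.

**Lemma 5.1.** *The derivative $L=\partial_z\mathcal T(z^*;K,K^*)$ has a bounded inverse on $L^\infty$.*

*Proof.* The operators $K$ and $K^*$ are compact on $L^\infty$ by the Arzelà-Ascoli theorem, and the term involving $C$ contributes an operator of finite rank. So $L$ is the identity plus a compact operator. By the Fredholm alternative, it suffices to show that $L$ is injective.

Suppose that $L(x,\psi)=0$, and let $w=u'(z^*)(x,\psi)$ be the corresponding variation of the control. Then

$$x'=Ax+Bw,\qquad \psi'=-A^{\mathsf T}\psi-Qx-Sw,\qquad B^{\mathsf T}\psi+S^{\mathsf T}x+Rw=0,$$

with $x(0)=0$ and $\psi(1)=Vx(1)$. The third equation is the derivative of $\nabla_uH(z,u(z))=0$. These equations give

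$$(\psi^{\mathsf T}x)'=-x^{\mathsf T}Qx-2x^{\mathsf T}Sw-w^{\mathsf T}Rw,$$

and integration yields $\mathcal B(x,w)=0$. By Coercivity $w=0$. Hence $x=0$, and then $\psi=0$. □

*Proof of Theorem 2.1.* **Existence.** By Lemma 5.1, the implicit function theorem in Banach spaces solves $\mathcal T=0$ for $z$ as a continuously differentiable function of $(P_1,P_2)$ near $(K,K^*)$. In view of (14), there is $Z=(y,\chi)$ with

$$\mathcal T(Z;K_h,K_h^*)=0,\qquad \|Z-z^*\|_{L^\infty}\le ch. \tag{15}$$

The ranges of $K_h$ and $K_h^*$ consist of step functions. So $Z$ is a step function, and so are $g(Z)$ and $u^h=u(Z)$. Set

$$x_k=x^0+\int_0^{t_k}f(Z),\qquad \psi_k=\nabla C(x_N)-\int_{t_k}^1\phi(Z).$$

These values satisfy the boundary conditions and the first equation of (7). The two components of (15) are the equation for $y_{ki}$ and equation (8). We thus have a nearby solution. By Lemma 3.2, it is feasible in (3) and satisfies (4). We take $(x_k^h,\psi_k^h)=z_k=(x_k,\psi_k)$.

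**Error.** On each $[t_k,t_{k+1})$, let $\hat z$ solve $z'=g(z)$ with $\hat z(t_k)=z_k$, and put $\hat z(1)=z_N$. Then $\|\hat z-z^*\|_{L^\infty}=O(h)$. By Lemma 4.2, each of the $N$ jumps of $\hat z$ is $O(h^{\kappa+1})$. Therefore

$$\hat z(t')-\hat z(t)=\int_t^{t'}g(\hat z)+O(h^\kappa),\qquad 0\le t\le t'\le1 .$$

Since $\hat z$ satisfies the boundary conditions exactly, $\mathcal T(\hat z;K,K^*)=O(h^\kappa)$. On the other hand,

$$\mathcal T(\hat z;K,K^*)=L(\hat z-z^*)+o(\|\hat z-z^*\|_{L^\infty}).$$

Lemma 5.1 now gives $\|\hat z-z^*\|_{L^\infty}\le ch^\kappa$. As $\hat z$ is right continuous and its last jump is $O(h^{\kappa+1})$, we have $|z_k-z^*(t_k)|\le ch^\kappa$ for $0\le k\le N$. The Lipschitz continuity of $u(\cdot)$ completes the proof of (5).

**Optimality.** We use the second-order sufficient condition [3, Sect. 3.2]. In a finite-dimensional $C^2$ problem with equality constraints, a feasible point is a strict local minimizer if a Lagrangian is stationary there and has a positive definite Hessian on the null space of the linearized constraints.

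In terms of the slopes $v_{ki}=f(y_{ki},u_{ki})$, problem (3) is

$$\text{minimize } C\Big(x^0+\int v\Big)\quad\text{over step functions }v,u\text{ with}\quad v=f(x^0+K_hv,u).$$

The change of variables is a homeomorphism between the feasible sets. The Lagrangian

$$C\Big(x^0+\int v\Big)+\big\langle\chi,\ f(x^0+K_hv,u)-v\big\rangle$$

is stationary at $(f(Z),u^h)$. Indeed, its gradient in $v$ is $\nabla C(x_N)-K_h^*\phi(Z)-\chi$, which vanishes by (15), and its gradient in $u$ is $\nabla_uH(Z,u^h)=0$.

Let $A_h,B_h,Q_h,S_h,R_h,V_h$ be the matrices of Section 2 evaluated at $(Z,u^h)$ and $x_N$. They differ from $A,B,Q,S,R,V$ by $O(h)$, uniformly in $t$. For a variation $(p,w)$ of $(v,u)$, the linearized constraint is $p=A_hK_hp+B_hw$, and the Hessian form is

$$\mathcal Q_h=\Big(\int p\Big)^{\mathsf T}V_h\Big(\int p\Big)+\langle K_hp,Q_hK_hp\rangle+2\langle K_hp,S_hw\rangle+\langle w,R_hw\rangle .$$

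The operator $I-AK$ is invertible on $L^2$, because inverting it amounts to solving a linear initial value problem. By (14), $I-A_hK_h$ is also invertible, and the two inverses differ by $O(h)$ in norm. Hence

$$\|p-p_0\|_{L^2}\le ch\|w\|_{L^2},\qquad\text{where}\quad p_0=(I-AK)^{-1}Bw .$$

The function $x=Kp_0$ satisfies $x'=Ax+Bw$, $x(0)=0$ and $x(1)=\int p_0$. By (14) and Coercivity,

$$\mathcal Q_h=2\mathcal B(x,w)+O(h)\|w\|_{L^2}^2\ge\alpha\|w\|_{L^2}^2$$

for small $h$. Since $w=0$ implies $p=0$, the Hessian is positive definite on the required null space. Thus $(x^h,u^h)$ is a strict local minimizer. □

## 6. Choice of a scheme

Identity (10) also answers the necessity question of [10] at orders three and four, when the weights are positive.

**Proposition 6.1.** *Let $\kappa\in\{3,4\}$, and let all the weights be positive. A scheme has order $\kappa$ for optimal control if and only if it satisfies the classical conditions through order $\kappa$ and $d_i=b_i(1-c_i)$ for each $i$.*

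*Proof.* Necessity is Lemma 4.1. For sufficiency, we substitute $d_i/b_i=1-c_i$, as in [12] and [10]. The left sides of the five additional conditions of Table 1 become

$$\sum b_i(1-c_i)^2,\quad \sum b_ic_i(1-c_i)^2,\quad \sum b_i(1-c_i)^3,\quad \sum b_ic_i^2-\sum b_ic_ia_{ij}c_j,\quad \sum c_id_i-\sum d_ia_{ij}c_j .$$

The classical conditions through order three give $\frac13$ for the first. Those through order four give $\frac1{12}$, $\frac14$, $\frac5{24}$ and $\frac18$ for the others. □

For example, an explicit scheme has $d_s=0$. If its weights are positive, it can therefore have order three for optimal control only when $c_s=1$. For three stages, this condition was found in [12, Sect. 6] with the aid of symbolic computation.
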